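# ASYMPTOTIC DISTRIBUTION FOR SYMMETRIC PERIODIC GAUSSIAN KERNEL REGRESSION WITH DATA-DRIVEN TUNING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zeng and Xia (2019) proved pointwise asymptotic normality for regression with the symmetric periodic Gaussian kernel, when the bandwidth and the penalty are deterministic and matched to the smoothness of the regression function. We let both be chosen from the same sample by Mallows' $C_p$ or generalized cross-validation, in any dimension $d$. For every regression function with Sobolev smoothness above $d/2$ and infinitely many nonzero Fourier coefficients, the usual studentized statistic remains asymptotically standard normal at all points outside a set of Hausdorff dimension zero. The selected parameters need not concentrate. Along a set of sample sizes of density one, the limit holds at every point. The exceptions cannot be removed altogether: for an infinitely smooth function we obtain an explicit nonnormal subsequential limit on a dense $G_\delta$ set of points.

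*Key words and phrases:* Asymptotic normality, Gaussian reproducing kernel, generalized cross-validation, Hausdorff dimension, Mallows' $C_p$, post-selection inference.

## 1. Introduction

Regularization with a Gaussian kernel has two tuning parameters, a bandwidth $\omega$ and a penalty $\lambda$. In applications both are chosen from the data, whereas the available distribution theory treats them as constants. We study when this difference matters.

Consider the model

$$y_i=g_0(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with design points in $\mathcal X=[0,\pi]^d$. For $t=(\omega,\lambda)$, the regularization estimator is

$$\hat g_t=\operatorname*{argmin}_{g\in\mathcal H_\omega}\Big[\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda\|g\|_{\mathcal H_\omega}^2\Big], \tag{1.2}$$

where $\mathcal H_\omega$ is the reproducing kernel Hilbert space (RKHS) of the kernel with bandwidth $\omega$.

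Lin and Brown (2004) analyzed the risk of (1.2) for the periodic Gaussian kernel. Zeng and Xia (2019, Theorems 5 and 6) introduced a symmetric version and proved, for $d=1$, that $\hat g_t(x)$ is asymptotically normal about a smoothed target $g^\star_t(x)$. Their tuning sequences are deterministic and depend on the unknown smoothness of $g_0$. Their simulations select $t$ by $C_p$, a case that their theorems do not cover. Distribution theory for other kernel estimators has been developed by Shang and Cheng (2013), Singh and Vijaykumar (2023), Tuo and Zou (2024), and Cheng, Chen and Lin (2026). To our knowledge, none of this work gives a limit law after selection by $C_p$.

The optimality of $C_p$ for global loss is classical (Li (1986); Kneip (1994)), but it does not determine the law of the estimator at a point. Two approaches to that law are common. One requires the selected parameter to be equivalent to a deterministic sequence, as in Martins-Filho and Saraiva (2012). The other enlarges the critical value to cover all candidates at once (Armstrong and Kolesár (2018); Kang (2021)). Kang (2021, Section 2) points out that the validity of normal critical values after such selection is unclear. In parametric models, selection and tuning can change the limit law; see Leeb and Pötscher (2005) and Dæhlen, Hjort and Haff (2026).

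We show that the normal limit of Zeng and Xia survives joint selection of $\omega$ and $\lambda$, without sample splitting, randomization or a change of critical value. Theorem 1 gives the limit along all sample sizes, outside an explicit set of points of Hausdorff dimension zero. Theorem 2 gives it at all points, outside a set of sample sizes of density zero. Neither result assumes a bias expansion, self-similarity or a well-separated minimum of the risk. Theorem 3 shows that the limit cannot hold for all points and all sample sizes together. It also shows that the selected smoothing level may have no deterministic equivalent, so the first approach above cannot yield Theorem 1.

Section 2 describes the kernel, and Section 3 the tuning rule. Section 4 contains the normal limits, and Section 5 examines the exceptional sets. All proofs are in the Supplementary Materials that follow Section 5.

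## 2. The Symmetric Periodic Gaussian Kernel and Its Filter

Let $\psi_k$, $k\in\{0,1,\dots\}^d$, be the orthonormal cosine basis of $L^2(\mathcal X)$. Its one-dimensional factors are $\pi^{-1/2}$ and $\sqrt{2/\pi}\cos(j\,\cdot)$, $j\ge1$. Let $f$ be the design density, let $\|\cdot\|_0$ be the norm of $L^2(f)$, and put $\phi_k=\psi_k/\sqrt f$. As in Zeng and Xia (2019, Proposition 3), we use the standardized kernel

$$H_\omega(x,x')=\sum_k e^{-\omega^2|k|^2/2}\phi_k(x)\phi_k(x'),$$

where $|k|$ is the Euclidean norm. For a uniform design this is a constant multiple of the symmetric periodic Gaussian kernel. For other designs it requires $f$ to be known, here as in their paper.

For $t=(\omega,\lambda)$ with $0<\lambda<1$, define $L_t=\ln(1/\lambda)$, the *cutoff* $N_t=\sqrt{2L_t}/\omega$, and

$$s_k(t)=\frac1{1+\lambda e^{\omega^2|k|^2/2}}=\frac1{1+\exp\{L_t(|k|^2/N_t^2-1)\}},\qquad u_k(t)=1-s_k(t).$$

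If $g_0=\sum_k\theta_k\phi_k$, the centering and the variance factor used by Zeng and Xia are

$$g_t^\star=\sum_k s_k(t)\theta_k\phi_k,\qquad V_t(x)=\sum_k s_k(t)^2\phi_k(x)^2 .$$

For small $\lambda$, the filter is close to the indicator of $|k|<N_t$, as observed by Sollich and Williams (2005). This determines the variance. Let $\kappa_0$ be the volume of the part of the unit ball in the positive orthant. Put $\kappa(x)=2^{j(x)}\pi^{-d}\kappa_0$, where $j(x)$ counts the coordinates of $x$ that equal $0$ or $\pi$.

**Proposition 1.** *For fixed $x\in\mathcal X$ and $L_t,N_t\ge1$,*
$$f(x)V_t(x)=\kappa(x)N_t^d\{1+O(L_t^{-1}+N_t^{-1})\}.$$

In particular, the variance constant in Theorem 5 of Zeng and Xia (2019) equals $\sqrt2\sigma^2/\{\pi\omega_0f(x)\}$ for $0<x<\pi$.

## 3. The Method of Regularization with Data-Driven Tuning

Let $H$ be the matrix with entries $H_\omega(x_i,x_j)$, and let $\hat\sigma^2$ estimate the error variance. Put

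$$\mathrm{RSS}_t=\sum_i\{y_i-\hat g_t(x_i)\}^2,\qquad \mathrm{df}_t=\operatorname{tr}\{H(H+n\lambda I)^{-1}\},\qquad \mathrm{Cp}(t)=\mathrm{RSS}_t+2\hat\sigma^2\mathrm{df}_t .$$

Given a deterministic search set $T_n$, let $\hat t\in T_n$ be any measurable choice with

$$\mathrm{Cp}(\hat t)\le\min_{t\in T_n}\mathrm{Cp}(t)+O_p(1). \tag{3.1}$$

We study $Z_n(\hat t,x)$, where

$$Z_n(t,x)=\frac{\sqrt n\,\{\hat g_t(x)-g_t^\star(x)\}}{\hat\sigma V_t(x)^{1/2}}.$$

This is the statistic that one would use if $\hat t$ had been fixed in advance.

## 4. Asymptotic Analysis

We work under four assumptions.

**Assumption 1.** *The $x_i$ are IID, and their density $f$ is bounded away from zero and infinity on $\mathcal X$.*

**Assumption 2.** *The $\epsilon_i$ are IID and independent of the design, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. Also $\hat\sigma^2=\sigma^2+O_p(n^{-1/4})$.*

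**Assumption 3.** *$\sum_k|k|^{2m}\theta_k^2<\infty$ for some $m>d/2$, and infinitely many $\theta_k$ are nonzero.*

**Assumption 4.** *$T_n=\Omega_n\times\Lambda_n$ is compact, and there are constants $0<\alpha<1/(2d)$ and $A,C_1\ge1$ such that*

*(i) $\Omega_n\subset[n^{-\alpha},\infty)$ and $\Lambda_n\subset[n^{-A},1)$;*

*(ii) $\Omega_n$ meets $[\omega/C_1,\omega]$ whenever $\min\Omega_n\le\omega\le\max\Omega_n$;*

*(iii) $\min_{t\in T_n}\|g^\star_t-g_0\|_0=O(n^{-1/4})$.*

Condition (ii) allows intervals, single points, and grids with bounded consecutive ratios. Splitting the bias at $|k|=1/\omega$ gives $\|g_t^\star-g_0\|_0\le C(\lambda+\omega^m)$. Hence (iii) holds if $\min\Omega_n=O(n^{-1/(4m)})$ and $\min\Lambda_n=O(n^{-1/4})$, which is compatible with (i) for every $m>d/2$.

Unlike Zeng and Xia, we need four error moments, because the criterion is quadratic in the errors. We also exclude finite cosine sums, for which the selection problem is parametric.

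**Proposition 2.** *Under these conditions on the design, the errors, $g_0$ and $T_n$, a minimizer over $T_n$ of the generalized cross-validation score $\mathrm{RSS}_t/(1-\mathrm{df}_t/n)^2$ satisfies (3.1) for an estimator $\hat\sigma^2$ that obeys Assumption 2.*

### 4.1. Asymptotic normality along all sample sizes

A *shell* is an index set of the form $\{k:r\le|k|<r'\}$. Write $\theta_I$ for the restriction of $\theta$ to $I$. Put $r_0=0$ and $r_l=\exp(l^{2/3})$ for $l\ge1$, and call $J_l=\{k:r_l\le|k|<r_{l+1}\}$ the $l$th *cell*. Define

$$\mathcal B_l=\Big\{x\in\mathcal X:\ \Big|\sum_{k\in I}\theta_k\psi_k(x)\Big|>l^{-3}r_l^{d/2}\|\theta_I\|\ \text{ for some shell } I\subset J_l\Big\},\qquad \mathcal B=\limsup_{l\to\infty}\mathcal B_l .$$

The sum never exceeds $Cr_l^{d/2}\|\theta_I\|$. Thus $x\in\mathcal B$ only if infinitely many frequency bands of $g_0$ peak at $x$, within a logarithmic factor of the largest possible height. The set $\mathcal B$ depends on $\theta$ alone.

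**Theorem 1.** *Suppose Assumptions 1–4 hold. Then $\mathcal B$ has Hausdorff dimension zero and, for every $x\in\mathcal X\setminus\mathcal B$,*
$$Z_n(\hat t,x)\xrightarrow{d}N(0,1).$$
*Equivalently,*
$$\sqrt{n/N_{\hat t}^d}\,\{\hat g_{\hat t}(x)-g^\star_{\hat t}(x)\}\xrightarrow{d}N\big(0,\sigma^2\kappa(x)/f(x)\big).$$

The proof does not locate $N_{\hat t}$. We delete from each cell the one direction of the noise that drives the estimator at $x$. This changes the criterion by less than the gap between its competing minima, so the selected cutoff barely moves. After the deletion, the cutoff is independent of the deleted noise.

### 4.2. Asymptotic normality at all points

To compare different sample sizes, we update the search set only when $n$ doubles. Let $\bar n$ be the largest power of two not exceeding $n$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $T_n=T_{\bar n}$. There are a set $\mathbb A\subset\mathbb N$ of natural density one and deterministic numbers $N^*_n$ such that, as $n\to\infty$ in $\mathbb A$, $N_{\hat t}/N^*_n\to1$ in probability and*
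$$Z_n(\hat t,x)\xrightarrow{d}N(0,1)\qquad\text{for every }x\in\mathcal X .$$

### 4.3. Centering at the regression function

The limits above are centered at the smoothed target, as in Zeng and Xia (2019). Under a self-similarity condition in the spirit of Giné and Nickl (2010), undersmoothing the selected fit gives asymptotically exact intervals for $g_0(x)$ itself.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and $T_n=[n^{-\alpha},1]\times[1/n,1/2]$. Suppose $\sum_{|k|\ge r}\theta_k^2\asymp r^{-2\beta}$ for $r\ge1$, where $\beta>0$ is unknown and $1/(2\beta+d)<\alpha<1/(2d)$. Let $\tilde t$ have penalty $1/n$ and cutoff $N_{\hat t}\ln^2n$. Then, for almost every $x$,*
$$\frac{\sqrt n\{\hat g_{\tilde t}(x)-g_0(x)\}}{\hat\sigma V_{\tilde t}(x)^{1/2}}\xrightarrow{d}N(0,1),$$
*and the resulting interval has length $O_p(n^{-\beta/(2\beta+d)}\ln^dn)$.*

## 5. The Exceptional Sets

Often $\mathcal B$ is empty, and Theorem 1 then has no exceptions.

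**Example 1** (geometric decay). Let $|\theta_k|\asymp e^{-b|k|}$ with $b>0$. In a shell $I\subset J_l$, terms whose radius exceeds the smallest one by more than $C\ln r_l$ are negligible. Hence $\sum_I|\theta_k|\le C(r_l^{d-1}\ln r_l)^{1/2}\|\theta_I\|$, and $\mathcal B=\emptyset$.

**Example 2** (random signs). Give arbitrary coefficients independent symmetric signs. At a given point and shell, Hoeffding's inequality bounds the probability of exceeding half the threshold in $\mathcal B_l$ by $2\exp(-cl^{-6}r_l^d)$. It suffices to check $O(r_l^4)$ shells on a grid of mesh $r_l^{-2}$. By the Borel–Cantelli lemma, $\mathcal B=\emptyset$ almost surely.

Smoothness alone does not remove the exceptions.

**Theorem 3.** *Let $d=1$, let Assumptions 1 and 2 hold, and let $T_n=[\bar n^{-1/4},\bar n]\times[1/\bar n,1/2]$. There are a function $g_0\in\bigcap_{\omega>0}\mathcal H_\omega$ satisfying Assumptions 3 and 4, sequences $n_j,\nu_j\to\infty$, and a dense $G_\delta$ set $\mathcal U\subset(0,\pi)$ with the following properties.*

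*(i) Along $n_j$, $N_{\hat t}/\nu_j$ converges in distribution to the arcsine law on $[0,1]$.*

*(ii) For every $x\in\mathcal U$, along a subsequence of $n_j$,*
$$Z_n(\hat t,x)\xrightarrow{d}\sqrt{2/3}\,\mathcal R+\sqrt{1/3}\,\mathcal Z,$$
*where $\mathcal R$ has density $re^{-r^2/2}$ on $(0,\infty)$ and $\mathcal Z$ is an independent standard normal variable.*

The limit in (ii) has mean $\sqrt{\pi/3}$, so selection shifts the estimator by about one standard error. For this function, the set of points where normality fails is residual but has dimension zero.

## Supplementary Materials

By rescaling, take $\sigma=1$. Constants $c,C>0$ do not depend on $n$ or on the tuning pairs, but may depend on $g_0$ and on the fixed point $x$. Statements are for large $n$, and "w.h.p." means with probability tending to one. Minimizers are chosen measurably.

### S1. Proof of Proposition 1, and preliminary bounds

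For $0<z<1$,

$$s_k(t)>z\iff|k|<N_t(z):=N_t\Big(1+L_t^{-1}\ln\frac{1-z}{z}\Big)_+^{1/2}. \tag{S1}$$

If $L_t\ge1$, then $N_t(z)\le N_th(z)$, where $h(z)=\{1+\ln(1/z)\}^{1/2}$. All powers of $h$ are integrable on $(0,1)$. Next,

$$\#\{k:|k|<r\}=\kappa_0r^d+O(1+r^{d-1}),\qquad \sum_{|k|<r}\psi_k(x)^2=\kappa(x)r^d+O(1+r^{d-1}). \tag{S2}$$

The first formula is the elementary lattice count. For the second, discard the indices with a zero coordinate and expand $\psi_k(x)^2=\pi^{-d}\prod_i\{1+\cos(2k_ix_{(i)})\}$. If the coordinate $x_{(i)}$ lies in $(0,\pi)$, the partial sums of $\cos(2k_ix_{(i)})$ are bounded. Every term containing such a factor therefore contributes $O(1+r^{d-1})$.

Insert (S1) and (S2) into $s_k^j=\int_0^1jz^{j-1}1\{s_k>z\}\,dz$, and use $|(1+y)_+^{d/2}-1|\le C(|y|+|y|^d)$. This proves Proposition 1, and also

$$\sum_ks_k(t)^j=\kappa_0N_t^d\{1+O(L_t^{-1}+N_t^{-1})\},\qquad j=1,2. \tag{S3}$$

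**The relevant tuning pairs.** Put $K=\bar n^\alpha\ln\bar n$, $\mathbb K=\{k:|k|<K\}$, $p=\#\mathbb K$ and $\delta=(1/2-\alpha d)/4$. Define the deterministic sets

$$\mathcal G_n=\{t:\ \omega\ge n^{-\alpha},\ n^{-A}\le\lambda<1,\ \|g_t^\star-g_0\|_0\le\bar n^{-1/4}\ln\bar n\},\qquad T_n^\circ=T_n\cap\mathcal G_n .$$

On $\mathcal G_n$ we have $u_k(t)|\theta_k|\le\bar n^{-1/4}\ln\bar n$. Always $u_k\ge\lambda/2$, and $u_k\ge1/2$ when $|k|\ge N_t$. Assumption 3 therefore gives a sequence $\underline N_n\to\infty$ such that, on $\mathcal G_n$,

$$\tfrac15\ln n\le L_t\le A\ln n,\qquad \underline N_n\le N_t\le n^\alpha\sqrt{2A\ln n}=o(K). \tag{S4}$$

The upper bound on $N_t$ holds on all of $T_n$. Hence Assumption 4(iii) implies

$$\sum_{k\notin\mathbb K}\theta_k^2=O(n^{-1/2}). \tag{S5}$$

**Differences of filters.** Let $\mu=\sqrt n\,\theta$. For $t,\tau\in\mathcal G_n$, write

$$a_k=a_k(t,\tau)=\{u_k(t)^2-u_k(\tau)^2\}1\{k\in\mathbb K\},\qquad M=\max(N_t,N_\tau),\qquad \mathcal E=\mathcal E(t,\tau)=\sum_k|a_k|\mu_k^2 .$$

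The quantity $\mathcal E$ satisfies the triangle inequality. We reduce monotone filters to partial sums, a device familiar from the theory of ordered smoothers (Kneip (1994)). Let $I_z$ be the shell between $N_t(z)$ and $N_\tau(z)$, intersected with $\mathbb K$. Since $u_k^2=\int_0^12(1-z)1\{s_k\le z\}\,dz$, there is a function $w$ with $|w(z)|=2(1-z)$ such that

$$a_k=\int_0^1w(z)1_{I_z}(k)\,dz,\qquad |a_k|=\int_0^1|w(z)|1_{I_z}(k)\,dz,\qquad I_z\subset\{|k|<Mh(z)\}. \tag{S6}$$

**Gaussian noise.** Let $(\xi_k)$ be IID standard normal, and put $\eta=\mu+\xi$. Since $r_{l+1}/r_l-1\sim\frac23l^{-1/3}$, (S2) gives, for large $l$,

$$\#J_l\asymp\sum_{k\in J_l}\psi_k(x)^2\asymp r_l^dl^{-1/3}. \tag{S7}$$

Let $e_l$ be the unit vector proportional to $(\psi_k(x)1\{k\in J_l\})_k$, or zero if that vector vanishes. Put $\zeta_l=\langle\xi,e_l\rangle$ and $v=\sum_l\zeta_le_l$. Then $\eta-v$ is independent of $(\zeta_l)$.

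There is a finite random variable $\Xi\ge1$, with law not depending on $n$, with the following properties. For all $r\ge2$, all shells $I\subset\{|k|<r\}$ and all $l$,

$$\Big|\sum_I\mu_k\xi_k\Big|\le\Xi\|\mu_I\|\ln r,\qquad \Big|\sum_I(\xi_k^2-1)\Big|\le\Xi r^{d/2}\ln r,\qquad \Big|\sum_I\xi_ke_{l,k}\Big|\le\Xi\ln(l+2). \tag{S8}$$

The first two bounds follow from Gaussian and chi-square tails and the Borel–Cantelli lemma, since each integer $r$ gives $O(r^4)$ shells. For the third, Lévy's inequality bounds the probability that the maximum over shells exceeds $y$ by $4e^{-y^2/8}$. This is summable at $y=\ln(l+2)$.

Combining (S6), (S8) and the Cauchy–Schwarz inequality, we have w.h.p., for all $t,\tau\in\mathcal G_n$,

$$\sum_k|a_k|\xi_k^2\le CM^d,\qquad \Big|\sum_ka_k(\eta_k^2-\mu_k^2-1)\Big|\le C\Xi(M^d+\mathcal E)^{1/2}\ln M. \tag{S9}$$

Only $O(\ln^{3/2}r)$ cells meet $\{|k|<r\}$. For shells $I$ in this ball, the last bound in (S8) thus gives

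$$\sum_Iv_k^2+\Big|\sum_I\xi_kv_k\Big|\le C\Xi^2\ln^2r,\qquad \Big|\sum_I\xi_k\psi_k(x)\Big|\le C\Xi r^{d/2}\ln r. \tag{S10}$$

### S2. Reduction to a Gaussian sequence

Define

$$Q(t;\eta)=\sum_{k\in\mathbb K}\{u_k(t)^2\eta_k^2+2s_k(t)\},\qquad R_n(t)=\sum_{k\in\mathbb K}\{u_k(t)^2\mu_k^2+s_k(t)^2\}=\mathrm EQ(t;\eta)-p .$$

**Lemma 1.** *The $\xi_k$ can be constructed jointly with the data so that w.h.p. $\hat t\in T_n^\circ$ and, for all $t,\tau\in\mathcal G_n$,*

$$|\mathrm{Cp}(t)-\mathrm{Cp}(\tau)-Q(t;\eta)+Q(\tau;\eta)|\le n^{-\delta}(M^d+\mathcal E)^{1/2}, \tag{S11}$$

$$\Big|\sqrt n\{\hat g_t(x)-g_t^\star(x)\}-\sum_{k\in\mathbb K}s_k(t)\xi_k\phi_k(x)\Big|\le n^{-\delta}N_t^{d/2}. \tag{S12}$$

*Proof.* For $\omega\ge n^{-\alpha}$, deleting the terms $k\notin\mathbb K$ changes the kernel uniformly by $O(e^{-c\ln^2n})$. Both resolvents $(H+n\lambda I)^{-1}$ have norm at most $n^A$, and $Y=(y_i)$ has norm $O_p(\sqrt n)$. By the resolvent identity, $\hat g_t$, $\mathrm{RSS}_t$ and $\mathrm{df}_t$ change uniformly by less than any power of $1/n$. The same holds when $g_t^\star$ is truncated. We may therefore use the truncated kernel and index vectors by $\mathbb K$.

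Let $\tilde O_p$ suppress powers of $\ln n$, so that $p=\tilde O(n^{1/2-4\delta})$. Put $\Phi=(\phi_k(x_i))$ and $G=\Phi^\top\Phi/n=I+\Delta$. The rows of $\Phi$ are isotropic with squared norm at most $Cp$. The matrix Bernstein inequality (Tropp (2012)) gives $P(\|\Delta\|>y)\le2pe^{-cny^2/p}$ for $0<y\le1$. Thus $\|\Delta\|=\tilde O_p(n^{-1/4-2\delta})$.

We use Theorem 1 of Bonis (2020). For IID centered vectors $X_i\in\mathbb R^p$ with identity covariance and finite fourth moments, it bounds the quadratic Wasserstein distance between $n^{-1/2}\sum X_i$ and $N(0,I)$ by

$$14\,p^{1/4}\big\|\mathrm E(X_1X_1^\top\|X_1\|^2)\big\|_{HS}^{1/2}\,n^{-1/2}.$$

For $X_i=\epsilon_i(\phi_k(x_i))_k$, the matrix inside is at most $CpI$. So we can arrange that $\|n^{-1/2}\Phi^\top\epsilon-\xi\|=O_p(p/\sqrt n)$.

Let $\mathbf r$ hold the values of $\sum_{k\notin\mathbb K}\theta_k\phi_k$ at the design points. Orthogonality and (S5) give $\mathrm E\|n^{-1/2}\Phi^\top\mathbf r\|^2\le Cpn^{-1/2}$. The scaled least squares estimator is

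$$\tilde\eta=n^{-1/2}G^{-1}\Phi^\top Y=\mu+n^{-1/2}G^{-1}\Phi^\top(\epsilon+\mathbf r),$$

and the preceding bounds give $\|\tilde\eta-\eta\|=\tilde O_p(n^{-2\delta})$.

Let $S=\operatorname{diag}(s_k(t))$ and $b_t=(I-S)\tilde\eta$. Let $\hat\theta_t$ be the coefficient vector of $\hat g_t$, and put $\rho_t=\tilde\eta-\sqrt n\hat\theta_t$. The normal equations $(\Delta+S^{-1})\sqrt n\hat\theta_t=G\tilde\eta$ yield

$$\rho_t=(I+S\Delta)^{-1}b_t,\qquad \sqrt n\hat\theta_t=S(\tilde\eta+\Delta\rho_t),\qquad \mathrm{RSS}_t=\mathrm{RSS}_0+\rho_t^\top G\rho_t, \tag{S13}$$

where $\mathrm{RSS}_0$ is the least squares residual sum of squares.

W.h.p. $\rho_t^\top G\rho_t\asymp\|b_t\|^2$ for all $t$, and $0\le\mathrm{df}_t\le p$. Comparing $\hat t$ with the pair in Assumption 4(iii) gives $\|b_{\hat t}\|=O_p(n^{1/4})$. Since $\|\tilde\eta-\mu\|=O_p(\sqrt p)$, (S5) gives $\|g^\star_{\hat t}-g_0\|_0=O_p(n^{-1/4})$. Hence $\hat t\in T_n^\circ$ w.h.p.

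Uniformly on $\mathcal G_n$ we have $\|\Delta\|\|b_t\|=\tilde O_p(n^{-2\delta})$. The second identity in (S13), with (S3), now gives (S12). The first identity gives

$$\rho_t^\top G\rho_t=\|b_t\|^2+(b_t-2Sb_t)^\top\Delta b_t+\tilde O_p(n^{-4\delta}).$$

The map $u\mapsto u(1-u)$ is 1-Lipschitz on $[0,1]$, and $(u-u')^2\le|u^2-u'^2|$. So when $t$ is replaced by $\tau$, both $b_t$ and $Sb_t$ move by at most $(\sum|a_k|\tilde\eta_k^2)^{1/2}$. By (S9), this is at most $C(M^d+\mathcal E)^{1/2}$. The middle term therefore changes by $\tilde O_p(n^{-2\delta})(M^d+\mathcal E)^{1/2}$. Replacing $\tilde\eta$ by $\eta$ in $\|b_t\|^2-\|b_\tau\|^2=\sum a_k\tilde\eta_k^2$ has an error of the same order.

Finally, with $D=S^{-1}-I$, the trace $\mathrm{df}_t=p-\operatorname{tr}\{D(G+D)^{-1}\}$ is increasing in $G$. It thus lies within a factor $1\pm\|\Delta\|$ of $\sum s_k$. Consequently

$$\hat\sigma^2\mathrm{df}_t-\sum_{k\in\mathbb K} s_k=O_p(n^{-1/4})N_t^d=\tilde O_p(n^{-2\delta})N_t^{d/2},$$

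which completes the proof of (S11). ∎

*Proof of Proposition 2.* Take $\hat\sigma^2=\mathrm{RSS}_0/n$. We have $\|\epsilon\|^2=n+O_p(\sqrt n)$ and $\|\mathbf r\|^2=O_p(\sqrt n)$. The projection of $\epsilon$ on the columns of $\Phi$ has squared norm $O_p(p)$. By the triangle inequality, $\hat\sigma^2=1+O_p(n^{-1/4})$.

Comparison with the pair in Assumption 4(iii), using (S13) and $\mathrm{df}_t\le p$, shows that the minimizers of both criteria have $\mathrm{RSS}_t=\mathrm{RSS}_0+O_p(\sqrt n)$. At such $t$,

$$\mathrm{RSS}_t(1-\mathrm{df}_t/n)^{-2}=\mathrm{Cp}(t)+O_p(p/\sqrt n+p^2/n)=\mathrm{Cp}(t)+o_p(1).$$

This implies (3.1). ∎

### S3. Stability of the selected cutoff

Let $\bar t$, $t^\circ$ and $t_n$ minimize $Q(\cdot;\eta)$, $Q(\cdot;\eta-v)$ and $R_n$, respectively, over $T_n^\circ$. The total squared bias may be much larger than the variance at these points. The next lemma shows that the part of the bias that distinguishes two of them is not.

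**Lemma 2.** *W.h.p., any $t,\tau\in\{\hat t,\bar t,t^\circ,t_n\}$ satisfy*

$$\mathcal E(t,\tau)\le CM^d,\qquad \sum_{|k|<\sqrt M}a_k^2\mu_k^2\le CM^{d-1/2}. \tag{S14}$$

*Proof.* Write $t'\succeq t$ if $t'\in T_n$ and neither coordinate of $t'$ exceeds that of $t$. For $t\in T_n^\circ$, this implies $t'\in T_n^\circ$, $N_{t'}\ge N_t$ and $a_k(t,t')\ge0$. From $\eta_k^2\ge\mu_k^2/2-\xi_k^2$, (S3) and (S9),

$$Q(t;\eta)-Q(t';\eta)\ge\tfrac12\mathcal E(t,t')-CN_{t'}^d .$$

The same inequality holds for $R_n$ and, by (S6) and (S10), for $Q(\cdot;\eta-v)$. The left side is nonpositive when $t$ is the corresponding minimizer. For $t=\hat t$, (3.1) and (S11) bound it by $O_p(1)+n^{-\delta}\{N_{t'}^d+\mathcal E(t,t')\}^{1/2}$. Hence w.h.p. each of the four points satisfies

$$\mathcal E(t,t')\le CN_{t'}^d\qquad\text{for all }t'\succeq t. \tag{S15}$$

Let $t'$ be the coordinatewise minimum of $t$ and $\tau$. It belongs to the product set $T_n$, and $N_{t'}\le\sqrt{5A}\,M$ by (S4). The triangle inequality through $t'$ proves the first claim.

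For the second, suppose $N_t\le N_\tau=M$. We find $t_1\succeq t$ with $N_{t_1}\ge2\sqrt M$ and $\mathcal E(t,t_1)\le CM^{d/2}$. If $N_t\ge2\sqrt M$, take $t_1=t$. Otherwise $\sqrt{2L_t}/(2\sqrt M)$ lies between the bandwidths of $\tau$ and $t$. Assumption 4(ii) then gives $t_1\succeq t$, with the penalty of $t$, such that $2\sqrt M\le N_{t_1}\le2C_1\sqrt M$. The bound on $\mathcal E(t,t_1)$ follows from (S15).

For $|k|<\sqrt M$, both $u_k(t_1)$ and $u_k(\tau)$ are at most $n^{-3/20}$, by (S4). The sum in (S14) is therefore at most

$$2\mathcal E(t,t_1)+2n^{-3/10}\mathcal E(t_1,\tau)\le CM^{d/2}+Cn^{-3/10}M^d .$$

Since $M\le\sqrt n$, the claim follows. ∎

One consequence of Lemma 2, (S9) and $Q(\bar t;\eta)\le Q(t_n;\eta)$ is that w.h.p.

$$R_n(\bar t)\le R_n(t_n)+\max(N_{\bar t},N_{t_n})^{3d/4}. \tag{S16}$$

Next we show that the noise breaks all ties between separated cutoffs, whatever the signal. The argument is a continuous analogue of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Put $\gamma(r)=r^{d/2}/\ln^2r$, which is increasing for large $r$, and

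$$T_l^-=\{t\in T_n^\circ:N_t\le r_{l-1}\},\qquad T_l^+=\{t\in T_n^\circ:N_t\ge r_{l+2}\}.$$

Call $l$ *active* if both sets are nonempty. By (S4), an active $l$ has $r_l\ge\underline N_n$ and $J_l\subset\mathbb K$, and $L_t\ge cl^{2/3}$ throughout $\mathcal G_n$.

**Lemma 3.** *If a random $t\in T_n^\circ$ satisfies $Q(t;\eta)\le Q(\bar t;\eta)+\gamma(\max(N_t,N_{\bar t}))$ w.h.p., then $N_t/N_{\bar t}\to1$ in probability.*

*Proof.* For active $l$, let $F_l^\pm$ be the minimum of $Q(\cdot;\eta)$ over $T_l^\pm$. Suppose the larger of the two cutoffs lies in $[r_{l+2},r_{l+3})$. If the smaller exceeds $r_{l-1}$, their ratio is $1+O(l^{-1/3})=1+o(1)$. Otherwise $l$ is active and

$$|F_l^--F_l^+|\le\gamma(r_{l+3}). \tag{S17}$$

It suffices to show that w.h.p. (S17) fails for every active $l$.

For $k\in J_l$ and $t\in T_l^\pm$, we have $L_t\big||k|^2/N_t^2-1\big|\ge cl^{1/3}$. Hence $u_k^2\ge3/4$ on $T_l^-$ and $u_k^2\le1/4$ on $T_l^+$. Write $\eta_{J_l}=\chi\vartheta$ with $\chi=\|\eta_{J_l}\|$, and condition on $\vartheta$ and on the coordinates outside $J_l$. Each $Q(t;\eta)$ is affine in $\chi^2$, with slope at least $3/4$ on $T_l^-$ and at most $1/4$ on $T_l^+$. So $F_l^--F_l^+$ increases in $\chi^2$ at rate at least $1/2$. Thus (S17) confines $\chi^2$ to an interval of length $4\gamma(r_{l+3})$.

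Let $q=\#J_l$. The conditional density of $\chi$ is proportional to $\chi^{q-1}\exp(-\chi^2/2+\chi\langle\mu_{J_l},\vartheta\rangle)$. Its logarithm has second derivative at least $-5$ on $[\sqrt q/2,\infty)$. Take any point beyond $\sqrt q/2+1$. On one of the two adjacent unit intervals, the density is at least $e^{-5/2}$ times its value at that point, so that value is at most $e^{5/2}$.

Also $P(\chi<\sqrt q/2+1)\le e^{-cq}$, because a noncentral chi-square variable is stochastically larger than a central one. By (S7), the probability of (S17) is at most

$$C\gamma(r_{l+3})q^{-1/2}+e^{-cq}\le Cl^{-7/6}.$$

This is summable, and the smallest active $l$ tends to infinity. ∎

By (3.1), (S11) and Lemma 2, w.h.p. $Q(\hat t;\eta)-Q(\bar t;\eta)\le O_p(1)+Cn^{-\delta}M^{d/2}\le\gamma(M)$. Lemma 3 therefore gives

$$N_{\hat t}/N_{\bar t}\to1\quad\text{in probability}. \tag{S18}$$

### S4. Proof of Theorem 1

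Put $W(r)=\sum_{|k|<r}\xi_k\psi_k(x)$. We first prove a random-index limit theorem in the manner of Anscombe (1952).

**Lemma 4.** *Let $t$ be random, with $t\in\mathcal G_n$ w.h.p., and define $l$ by $r_l\le N_t<r_{l+1}$. For every fixed $x$,*

$$Z_n(t,x)=\{\kappa(x)N_t^d\}^{-1/2}W(r_l)+o_p(1). \tag{S19}$$

*If also $N_t/N'\to1$ in probability for some $N'$ independent of $(\zeta_j)$, then $Z_n(t,x)\xrightarrow{d}N(0,1)$.*

*Proof.* By (S1),

$$\sum_{k\in\mathbb K}s_k\xi_k\psi_k(x)=\int_0^1W(N_t(z)\wedge K)\,dz.$$

For $l^{-2}\le z\le1-l^{-2}$, we have $|N_t(z)/N_t-1|\le Cl^{-2/3}\ln l=o(l^{-1/3})$. Hence $r_{l-1}\le N_t(z)<r_{l+2}<K$. By (S7) and (S8), the integrand then differs from $W(r_l)$ by at most $C\Xi N_t^{d/2}l^{-1/6}\ln l$.

For the other $z$, (S10) bounds the difference by $C\Xi N_t^{d/2}l^{2/3}h(z)^{1+d/2}$. These $z$ have measure $2l^{-2}$, so by the Cauchy–Schwarz inequality they contribute at most $C\Xi N_t^{d/2}l^{-1/3}$. Now (S12) and Proposition 1 give (S19).

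The sequence $W(r_j)$ is a function of $(\zeta_j)$ and has independent Gaussian increments. Condition on $N'$, and let $r_{l'}\le N'<r_{l'+1}$. Then $W(r_{l'})$ is centered normal with variance $\kappa(x)r_{l'}^d\{1+o(1)\}$. By Doob's inequality and (S2), the maximum of $|W(r_j)-W(r_{l'})|$ over $|r_j/r_{l'}-1|\le\varepsilon$ has second moment at most $C\{\varepsilon+o(1)\}r_{l'}^d$. W.h.p. $j=l$ is in this range. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

*Normality outside $\mathcal B$.* Fix $x\notin\mathcal B$, and let $a_k$, $M$ and $\mathcal E$ refer to the pair $(t^\circ,\bar t)$. Since $t^\circ$ minimizes $Q(\cdot;\eta-v)$,

$$Q(t^\circ;\eta)-Q(\bar t;\eta)\le\sum_ka_k(2\xi_kv_k-v_k^2)+2\sum_{|k|<\sqrt M}a_k\mu_kv_k+2\sum_{|k|\ge\sqrt M}a_k\mu_kv_k .$$

The first sum is at most $C\Xi^2\ln^2M$, by (S6) and (S10). The second is at most $C\Xi M^{d/2-1/4}\ln M$, by (S10) and (S14).

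The third sum involves only cells with $l\ge l_1$, where $l_1\asymp\ln^{3/2}M\to\infty$. For large $n$, $x$ lies in none of the corresponding $\mathcal B_l$. For a shell $I\subset\{|k|\ge\sqrt M\}$, (S7) and (S8) then give

$$\Big|\sum_I\mu_kv_k\Big|\le C\Xi\sum_{l\ge l_1}l^{-3+1/6}(\ln l)\|\mu_{I\cap J_l}\|\le C\Xi l_1^{-2}\|\mu_I\| .$$

By (S6) and (S14), the third sum is at most $C\Xi l_1^{-2}\mathcal E^{1/2}\le C\Xi M^{d/2}/\ln^3M$.

All three bounds are $o_p(\gamma(M))$. Lemma 3 and (S18) give $N_{\hat t}/N_{t^\circ}\to1$ in probability. The pair $t^\circ$ is a function of $\eta-v$, so it is independent of $(\zeta_j)$. Lemma 4 with $N'=N_{t^\circ}$ proves the normal limit, and Proposition 1 gives its second form.

*Dimension of $\mathcal B$.* Divide $J_l$ into $O(l^6)$ thin shells of radial width at most $\varepsilon l^{-6}r_l$. For large $l$, each has at most $C\varepsilon l^{-6}r_l^d$ elements. Any shell $I\subset J_l$ consists of a union $I'$ of consecutive thin shells and at most two partial ones. For a small fixed $\varepsilon$, each partial one contributes at most $\frac14l^{-3}r_l^{d/2}\|\theta_I\|$ to $|\sum_I\theta_k\psi_k|$. Hence $\mathcal B_l$ is contained in the union of $O(l^{12})$ sets

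$$\{x:|P(x)|>\tfrac12l^{-3}r_l^{d/2}\},\qquad P=\sum_{k\in I'}\theta_k\psi_k/\|\theta_{I'}\|.$$

Here $\int_{\mathcal X}P^2=1$ and $\|\nabla P\|_\infty\le Cr_l^{1+d/2}$. Around each point of such a set, $|P|\ge\frac14l^{-3}r_l^{d/2}$ on a ball of radius $cl^{-3}/r_l$. That ball contributes at least $cl^{-6-3d}$ to $\int_{\mathcal X}P^2$. A $1/r_l$-separated subset of the set therefore has at most $Cl^{6+3d}$ points.

It follows that $\mathcal B_l$ is covered by $Cl^{18+3d}$ balls of radius $1/r_l$. Since $\sum_ll^{18+3d}r_l^{-s}<\infty$ for every $s>0$, the set $\limsup\mathcal B_l$ has dimension zero. ∎

### S5. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We use the monotone dependence of the optimal cutoff on $n$, much as the central index is used in Wiman–Valiron theory (Hayman (1974)). Put $\Gamma_l=r_{l+3}^{3d/4}$. Call $n$ *$l$-critical* if each of $T_l^-$ and $T_l^+$ contains a point with $R_n(t)\le R_n(t_n)+\Gamma_l$. Let $\mathbb A$ consist of the $n$ that are not $l$-critical for any $l$.

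Let $n\in\mathbb A$, and suppose that (S16) holds. If the larger of $N_{\bar t}$ and $N_{t_n}$ lies in $[r_{l+2},r_{l+3})$, the smaller must exceed $r_{l-1}$. With (S18), this gives $N_{\hat t}/N_{t_n}\to1$ in probability along $\mathbb A$. Lemma 4 with the deterministic value $N'=N_n^*=N_{t_n}$ proves normality at every $x$.

It remains to count the critical $n$ in a block $[\bar n,2\bar n)$. On this block $T_n^\circ$ and $\mathbb K$ are fixed, and $R_n(t)=n\mathsf B(t)+\mathsf V(t)$ with $\mathsf V=\sum_{\mathbb K}s_k^2$. Suppose that $n_1<n_2$ are both $l$-critical. Take a near-minimizer $t^+\in T_l^+$ for $n_1$ and a near-minimizer $t^-\in T_l^-$ for $n_2$. Then

$$R_{n_1}(t^+)\le R_{n_1}(t^-)+\Gamma_l,\qquad R_{n_2}(t^-)\le R_{n_2}(t^+)+\Gamma_l .$$

Dividing by $n_1$ and $n_2$, respectively, and adding gives

$$\{\mathsf V(t^+)-\mathsf V(t^-)\}(1-n_1/n_2)\le2\Gamma_l .$$

By (S3) and $L_t\ge cl^{2/3}$, the first factor is at least $cr_l^dl^{-1/3}$. So the block contains at most $1+C\bar n\,l^{1/3}r_l^{-d/4}$ values that are $l$-critical. There are $O(\ln^{3/2}\bar n)$ active $l$, and the smallest tends to infinity. The block therefore contains $o(\bar n)$ critical values, and $\mathbb A$ has density one. ∎

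*Proof of Corollary 1.* The conditions imply $\beta>d/2$, so Assumption 3 holds. Put $N_*=n^{1/(2\beta+d)}$. A pair with penalty $1/n$ and cutoff $N$ has $u_k\le n^{-3/4}$ for $|k|\le N/2$. Its squared bias is thus $O(n^{-3/2}+N^{-2\beta})$. Taking $N=N_*$ verifies Assumption 4(iii) and gives $R_n(t_n)\le CN_*^d$.

Since $N_t=o(K)$, we also have $R_n(t)\ge c(nN_t^{-2\beta}+N_t^d)$ on $T_n^\circ$. Hence $N_{t_n}\asymp N_*$ and, by (S16) and (S18), $N_{\hat t}\asymp N_*$ w.h.p. This gives the stated length and shows that $\tilde t\in\mathcal G_n$ w.h.p. For $x\notin\mathcal B$, Lemma 4 with $N'=N_{t^\circ}\ln^2n$ gives $Z_n(\tilde t,x)\xrightarrow{d}N(0,1)$.

To bound the bias, let $\Theta(r)=\sum_{|k|\ge r}\theta_k\phi_k$. The Rademacher–Menshov inequality bounds the $L^2$ norm of the maximal partial sum of $q$ orthogonal functions by $C\ln(q+1)$ times the norm of their sum. Hence

$$\Big\|\sup_{2^j\le r<2^{j+1}}|\Theta(r)|\Big\|_0\le Cj2^{-j\beta},\qquad j\ge1.$$

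By the Borel–Cantelli lemma, $\Theta(r)(x)=O(r^{-\beta}\ln^2r)$ for almost every $x$. Now $g_0-g^\star_{\tilde t}=\int_0^1\Theta(N_{\tilde t}(z))\,dz$, and $N_{\tilde t}(z)\ge N_{\tilde t}/2$ when $z\le1-n^{-3/4}$. The bias at $x$ is thus $O_p(N_{\tilde t}^{-\beta}\ln^2n+n^{-3/4})$. Its ratio to the standard error is $O_p\{(\ln n)^{2-2\beta-d}\}=o_p(1)$. ∎

### S6. Proof of Theorem 3

We make the risk flat over a long range of cutoffs, so that $C_p$ selects the maximizer of a random walk. The link between order selection and arcsine laws goes back to Woodroofe (1982).

*Construction.* Let $x_j^*$ visit each point of a countable dense subset of $(0,\pi)$ infinitely often. Put $\nu_0=n_0=1$. Choose integers $\nu_j\ge j(\nu_{j-1}+1/\sin x_j^*)^2$, and powers of two $n_j$ with $\ln n_j\ge\nu_j^3$ and $n_j\ge2^{j+1}\nu_jn_{j-1}$. Set $\theta_0=0$ and

$$\theta_k=\sqrt{2/n_j}\,\cos(kx_j^*)\quad(\nu_{j-1}\le k<\nu_j),\qquad \mathcal U=\limsup_{j\to\infty}\{x\in(0,\pi):|x-x_j^*|<\nu_j^{-2}\}.$$

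Then $\sum_ke^{\omega^2k^2/2}\theta_k^2<\infty$ for every $\omega$, Assumptions 3 and 4 hold, and $\mathcal U$ is a dense $G_\delta$ set. Take $n=n_j$ and write $\nu=\nu_j$. We have $\mu_k=\sqrt2\cos(kx_j^*)$ for $\nu_{j-1}\le k<\nu$, and $\sum_{k\ge\nu}\mu_k^2\le1$.

*The random walk.* Put $\mathcal D(r)=\sum_{k<r}(\eta_k^2-2)$. On the $j$th block,

$$\eta_k^2-2=\cos(2kx_j^*)+2\mu_k\xi_k+(\xi_k^2-1).$$

The cosines have partial sums $o(\sqrt\nu)$, and $\nu_{j-1}=o(\sqrt\nu)$. The invariance principle for independent summands with bounded fourth moments gives

$$(6\nu)^{-1/2}\{\mathcal D(y\nu\vee\nu_{j-1})-\mathcal D(\nu_{j-1})\}\Rightarrow B_1(y),\qquad0\le y\le1,$$

with $B_1$ a standard Brownian motion. Its maximizer $U$ is almost surely unique and interior, and has the arcsine law. If $r^*$ maximizes $\mathcal D$ over the integers in $[\nu_{j-1},\nu]$, then $r^*/\nu$ converges to $U$ jointly with the walk.

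For $r\le\nu_{j-1}$, we have $\mathcal D(r)\le\mathcal D(\nu_{j-1})+2\nu_{j-1}$. For $r\ge\nu$, the bound $\eta_k^2\le\frac54\xi_k^2+5\mu_k^2$ and the strong law give $\mathcal D(r)\le\mathcal D(\nu)-(r-\nu)/2+O_p(1)$, uniformly in $r$. So for each $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$ for large $j$, $r^*$ is a global maximizer and

$$\mathcal D(r^*)-\mathcal D(r)\ge c\sqrt\nu+(r-\nu)_+/2\qquad\text{whenever }|r-r^*|>\varepsilon\nu. \tag{S20}$$

*The selected cutoff.* Let $Q^*=\|\eta_{\mathbb K}\|^2-\mathcal D(r^*)$, the value of the criterion for the filter $1\{k<r^*\}$. Let $t^*$ have penalty $1/n$ and cutoff $N=r^*-1/2$. Its filter differs from this indicator by at most $e^{-\nu^2|k-N|}$. W.h.p. $N\ge2\nu_{j-1}$, and then $u_k(t^*)\le n^{-3/4}$ for $k<\nu_{j-1}$. It follows that $t^*\in T_n^\circ$ w.h.p. and $Q(t^*;\eta)=Q^*+o_p(1)$.

For any $t\in T_n^\circ$, (S1) gives the identity

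$$Q(t;\eta)-Q^*=\int_0^12(1-z)\{\mathcal D(r^*)-\mathcal D(N_t(z)\wedge K)\}\,dz-2\sum_{k\in\mathbb K}s_ku_k .$$

By (S3), the last sum is at most $C(1+N_t/\nu^3)$. We have $N_t(z)\ge N_t$ for $z\le1/2$ and $N_t(z)\le N_t$ for $z\ge1/2$, and each range has weight at least $1/4$. So on the event above, $|N_t-r^*|>\varepsilon\nu$ implies

$$Q(t;\eta)-Q^*\ge\tfrac14c\sqrt\nu+\tfrac18(N_t-\nu)_+-C(1+N_t/\nu^3)\ge\tfrac18c\sqrt\nu .$$

Hence $(N_{\bar t}-r^*)/\nu\to0$ in probability, and (S18) proves (i).

*The limit at $x\in\mathcal U$.* Restrict attention to the infinitely many $j$ with $|x-x_j^*|<\nu_j^{-2}$. On the $j$th block, $\sqrt\pi\,\psi_k(x)=\mu_k+O(1/\nu)$. Jointly with the convergence above, $\sqrt{\pi/\nu}\,W(y\nu)\Rightarrow B_2(y)$. Here $B_2$ is a standard Brownian motion, and $(B_1,B_2)$ is Gaussian with correlation $2/\sqrt6=\sqrt{2/3}$. By (S19),

$$Z_n(\hat t,x)\xrightarrow{d}\frac{B_2(U)}{\sqrt U}=\sqrt{\frac23}\,\frac{B_1(U)}{\sqrt U}+\sqrt{\frac13}\,\frac{B_3(U)}{\sqrt U},$$

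where $B_3$ is a Brownian motion independent of $B_1$. The last ratio is standard normal and independent of $B_1$. The pair $(U,B_1(U))$ has density $\pi^{-1}bu^{-3/2}(1-u)^{-1/2}e^{-b^2/(2u)}$ on $0<u<1$, $b>0$ (Karatzas and Shreve (1991, Section 2.8)). Substituting $b=r\sqrt u$ shows that $B_1(U)/\sqrt U$ has density $re^{-r^2/2}$, which proves (ii). ∎
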